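\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newcommand{\alt}{\mathrm{alt}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Symbolic Models for Time--Delay Systems: a Short Proof]{Symbolic Models for Time--Varying Time--Delay Systems:\\ a Short Proof of Alternating Approximate Bisimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Time--delay systems have infinite--dimensional state spaces, yet they can sometimes be replaced by finite models for control design. Pola, Pepe and Di Benedetto showed that a sampled nonlinear system with an unknown time--varying delay is alternating approximately bisimilar to a finite spline model, under incremental stability, boundedness and regularity assumptions. We give a short, self--contained proof for the same model and the same constants. As in the original proof, inputs are constant between samples and the input grid covers the input set. The argument follows one auxiliary trajectory, driven by the quantized input and the true delay. It yields both directions of the bisimulation together, does not differentiate the vector field, and needs a weaker inequality on the quantization parameters.
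\end{abstract}

\maketitle

\textbf{keywords:} Time--delay systems, symbolic models, alternating approximate bisimulation, incremental stability.

\section{Introduction}

Time--delay systems describe processes whose evolution depends on their past \cite{HL93}. Their states are functions, so algorithms that enforce logic specifications on finite automata do not apply to them directly. Symbolic models close this gap by replacing the system with a finite one that behaves in nearly the same way \cite{Tab09}.

Approximate bisimulation \cite{GP07} makes this idea precise. Approximately bisimilar models were obtained for incrementally stable nonlinear systems in \cite{PGT08}, for systems with disturbances in \cite{PT09,BPD12}, and for systems with a known constant delay in \cite{PPDT10}. Pola, Pepe and Di Benedetto \cite{PPD} treated unknown time--varying delays. Their main result, \cite[Theorem 5.8]{PPD},\footnote{All numbering and comparisons refer to the arXiv text of \cite{PPD}.} states that a model built from quantized splines is alternating approximately bisimilar to the sampled system. Later work on delay systems uses other models \cite{JZ} or one--sided relations \cite{RD20}.

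This paper gives a simpler proof of that theorem. The original proof, like those in \cite{PGT08,PPDT10}, relates a concrete state $x$ to a symbolic state $q$ whenever they are $\varepsilon$--close. To recover this bound after one step, it passes the state, input and delay errors through two chained stability estimates. We instead keep between $x$ and $q$ a state $w$ of the \emph{original} system, which receives the quantized input and the true delay. Then $x$ differs from $w$ only through input quantization, and $q$ is reset at each step to the rounding of $w$, so that rounding errors never accumulate.

The proof is simpler in three respects. First, the chain becomes two independent substitutions in the stability inequality, and we no longer need each symbolic state to be near a reachable one. The delay terms also drop out of the condition on the precision. Second, a single matching of transitions gives both directions of the bisimulation, as well as the further result \cite[Theorem 6.2]{PPD}. Third, a composition of Lipschitz maps replaces the computation of second derivatives, which removes both differentiability assumptions on the vector field. The spline estimate, which \cite{PPD} imports from \cite{PPDT10}, is proved here in a few lines. Nothing is taken from the literature beyond existence and uniqueness of solutions.

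Several ingredients are known. Estimate (\ref{second}) below is in the proof of \cite[Theorem 5.2]{PPD}, where a reachable state near $q$ is chosen afresh at each step and then discarded. Our change is to keep that state in the relation. Finding a symbolic successor by rounding a true successor is the mechanism of \cite{ZPMT12} and of feedback refinement relations \cite{RWR17}. Composing two approximate relations and adding their precisions goes back to \cite{GP07}. The interpolation bound in Lemma \ref{spline} is classical \cite{Sch73}, and Lemma \ref{regular} is a Lipschitz version of \cite[Lemma 5.6]{PPD}.

Sections 2--4 fix the setting, and Section 5 contains the proof. Section 6 treats models with explicit sets of states and labels, Section 7 gives two examples, and Section 8 concludes. Notation is collected in the Appendix.

\section{Time--Varying Time--Delay Systems}

We study the system
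\begin{equation}\label{sys}
\Sigma:\qquad \dot x(t)=f\bigl(x(t),x(t-\Delta(t)),u(t-r)\bigr),\qquad x_0=\xi_0 .
\end{equation}
Its state is the history $x_t\in C^0([-\Delta_{\max},0];\mathbb{R}^n)$, where $\Delta_{\max}>0$. The input takes values in $U=\mathcal{B}_{B_U}\subset\mathbb{R}^m$ and acts with a constant delay $r\ge0$. The unknown delay $\Delta$ takes values in $D=[\Delta_{\min},\Delta_{\max}]$, where $\Delta_{\min}\ge0$.

Fix a sampling time $\tau>0$. The system is \emph{digital}: on each sampling period, $u(t-r)$ equals a constant $a\in U$. On each period the delay is an element $b$ of a given nonempty set $\mathcal{D}_\tau\subseteq C^0([0,\tau];D)$. We write $x_t(\xi,a,b)$ for the state reached from $\xi$ at time $t\in[0,\tau]$, and put
\[
F(\xi,a,b)=x_\tau(\xi,a,b).
\]
The \emph{reachable set} $R_\tau(\Sigma)$ is the smallest set that contains $\xi_0$ and is closed under the maps $F(\cdot,a,b)$ with $a\in U$ and $b\in\mathcal{D}_\tau$.

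\medskip
\noindent\textbf{Assumption (H.0).} The map $f$ is Lipschitz on bounded sets, $f(0,0,0)=0$, $\Vert\xi_0\Vert\le B_X^0$, and every $b\in\mathcal{D}_\tau$ is $d_{\min}$--Lipschitz.

\section{Incremental Input--Delay--to--State Stability}

Two stability properties are assumed in \cite{PPD}, and we need them over one period only. The first is input--to--state stability \cite{PJ06}, together with a condition on $\tau$.

\medskip
\noindent\textbf{Assumption (H.1).} There are $\beta_{ISS}\in\mathcal{KL}$ and $\gamma_{ISS}\in\mathcal{K}$ such that, for all $\xi$, $a\in U$ and $b\in\mathcal{D}_\tau$, the solution exists on $[0,\tau]$ and satisfies
\[
\Vert x_t(\xi,a,b)\Vert\le\max\{\beta_{ISS}(\Vert\xi\Vert,t),\gamma_{ISS}(\Vert a\Vert)\}.
\]
Moreover, $\beta_{ISS}(B_X^0,\tau)+\gamma_{ISS}(B_U)\le B_X^0$.

\medskip
Put $B_X=\max\{\beta_{ISS}(B_X^0,0),\gamma_{ISS}(B_U)\}$, $X=\mathcal{B}_{B_X}$ and $\mathcal{X}=C^0([-\Delta_{\max},0];X)$. By (H.1), each $F(\cdot,a,b)$ maps the ball $\Vert\xi\Vert\le B_X^0$ into itself, and solutions that start in this ball take values in $X$. Therefore
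\begin{equation}\label{bounded}
R_\tau(\Sigma)\subseteq\mathcal{X},\quad\text{and solutions starting in $R_\tau(\Sigma)$ stay in $X$.}
\end{equation}

The second property is incremental input--delay--to--state stability ($\delta$--IDSS), introduced in \cite{PPD} as an extension of the notion in \cite{Ang02}.

\medskip
\noindent\textbf{Assumption (H.2).} There are $\beta\in\mathcal{KL}$ and $\gamma_U,\gamma_D\in\mathcal{K}$ such that, for all $\xi,\xi'\in\mathcal{X}$, $a,a'\in U$ and delays $b,b'$, the solutions exist on $[0,\tau]$ and
\begin{equation}\label{idss}
\begin{split}
&\Vert F(\xi,a,b)-F(\xi',a',b')\Vert\\
&\qquad\le\max\bigl\{\beta(\Vert\xi-\xi'\Vert,\tau),\ \gamma_U(\Vert a-a'\Vert)+\gamma_D(\Vert b-b'\Vert)\bigr\}.
\end{split}
\end{equation}
As in the proof of \cite[Theorem 5.2]{PPD}, the delays here range over $\mathcal{D}_\tau$ and over the quantized delays that label the symbolic model.

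\section{Symbolic Models and Approximate Equivalence Notions}

A \emph{transition system} consists of a state set $Q$, an initial state $q^0$, control labels $A$, disturbance labels $B$, transitions $q\xrightarrow{a,b}p$, and an output map into a metric space. It is \emph{finite} if $Q$, $A$ and $B$ are finite. In this paper $Q\subseteq\mathcal{X}$ and the output map is always the inclusion into $\mathcal{X}$, so we suppress it. The following notions of \cite{GP07,PT09} are stated as in \cite[Definitions 4.2 and 4.3]{PPD}.

\begin{definition}\label{bisim}
Let $T_1,T_2$ be transition systems. Let $S\subseteq Q_1\times Q_2$ contain $(q_1^0,q_2^0)$ and satisfy $\Vert q_1-q_2\Vert\le\varepsilon$ for all $(q_1,q_2)\in S$. Say that the labels $(a_1,b_1)$ and $(a_2,b_2)$ \emph{match} at $(q_1,q_2)$ if there are transitions $q_i\xrightarrow{a_i,b_i}p_i$ in $T_i$, $i=1,2$, with $(p_1,p_2)\in S$. Then $S$ is
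\begin{itemize}
\item an \emph{$\varepsilon$--approximate simulation} from $T_1$ to $T_2$ if, at each pair in $S$,
\[
\forall(a_1,b_1)\ \exists(a_2,b_2)\quad\text{the labels match;}
\]
\item an \emph{alternating $\varepsilon$--approximate (A$\varepsilon$A) simulation} from $T_1$ to $T_2$ if, at each pair in $S$,
\[
\forall a_1\ \exists a_2\ \forall b_2\ \exists b_1\quad\text{the labels match.}
\]
\end{itemize}
If such an $S$ exists we write $T_1\preceq_\varepsilon T_2$ or $T_1\preceq^{\alt}_\varepsilon T_2$, respectively. The systems are \emph{A$\varepsilon$A bisimilar}, written $T_1\cong^{\alt}_\varepsilon T_2$, if for some $S$ both $S$ and $S^{-1}$ are A$\varepsilon$A simulations.
\end{definition}

\section{Existence of Symbolic Models}

\subsection{Alternating Approximately Bisimilar Symbolic Models}\label{general}

The sampled system $T_\tau(\Sigma)$ has states $\mathcal{X}$, initial state $\xi_0$, control labels $U$, disturbance labels $\mathcal{D}_\tau$, and a transition $x\xrightarrow{a,b}x'$ whenever $x'=F(x,a,b)$.

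Suppose we are given three \emph{quantizers}
\[
U\to U,\qquad \mathcal{D}_\tau\to C^0([0,\tau];D),\qquad R_\tau(\Sigma)\to\mathcal{X},
\]
each denoted by a hat, such that
\begin{equation}\label{errors}
\Vert a-\hat a\Vert\le\lambda_U,\qquad\Vert b-\hat b\Vert\le\lambda_D,\qquad\Vert x-\hat x\Vert\le\lambda_X .
\end{equation}
Following \cite{PPD}, define a transition system $\hat T$ as follows:
\begin{itemize}
\item its label sets $\hat A$ and $\hat B$ are the images of the first two quantizers;
\item its state set $\hat Q\subseteq\mathcal{X}$ is the image of the third, or any larger set;
\item its initial state is any $q^0\in\hat Q$ with $\Vert\xi_0-q^0\Vert\le\lambda_X$;
\item it has a transition $q\xrightarrow{\hat a,\hat b}p$ whenever
\begin{equation}\label{rule}
\Vert F(q,\hat a,\hat b)-p\Vert\le\max\{\beta(\lambda_X,\tau),\gamma_D(\lambda_D)\}+\lambda_X .
\end{equation}
\end{itemize}

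\begin{theorem}\label{abstractthm}
Assume (H.0--2) and (\ref{errors}). If $\varepsilon>\lambda_X$ and
\begin{equation}\label{new}
\max\{\beta(\varepsilon-\lambda_X,\tau),\gamma_U(\lambda_U)\}+\lambda_X\le\varepsilon,
\end{equation}
then $T_\tau(\Sigma)\cong^{\alt}_\varepsilon\hat T$.
\end{theorem}

\begin{proof}
Let $S$ be the set of pairs $(x,q)\in R_\tau(\Sigma)\times\hat Q$ that have a \emph{witness}, that is, a state $w\in R_\tau(\Sigma)$ with
\[
\Vert x-w\Vert\le\varepsilon-\lambda_X,\qquad\Vert w-q\Vert\le\lambda_X .
\]
Related states are $\varepsilon$--close, and $(\xi_0,q^0)$ has the witness $\xi_0$. We claim that
\begin{equation}\label{match}
\text{$(a,b)$ and $(\hat a,\hat b)$ match at every pair in $S$, for all $a\in U$, $b\in\mathcal{D}_\tau$.}
\end{equation}
Let $(x,q)$ have the witness $w$. The states $x'=F(x,a,b)$ and $w'=F(w,\hat a,b)$ are reachable. Put $q'=\widehat{w'}$, so that $\Vert w'-q'\Vert\le\lambda_X$. By (\ref{idss}) and (\ref{new}),
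\begin{align}
\Vert x'-w'\Vert&\le\max\{\beta(\varepsilon-\lambda_X,\tau),\gamma_U(\lambda_U)\}\le\varepsilon-\lambda_X,\label{first}\\
\Vert F(q,\hat a,\hat b)-w'\Vert&\le\max\{\beta(\lambda_X,\tau),\gamma_D(\lambda_D)\}.\label{second}
\end{align}
By (\ref{first}), $w'$ is a witness for $(x',q')$. By (\ref{second}) and the triangle inequality, $q\xrightarrow{\hat a,\hat b}q'$. This proves (\ref{match}).

Both directions follow because the quantizers map onto $\hat A$ and $\hat B$. For $S$, answer $a\in U$ with $\hat a$, and answer a label in $\hat B$ with any of its preimages. For $S^{-1}$, answer a label in $\hat A$ with any of its preimages, and answer $b\in\mathcal{D}_\tau$ with $\hat b$.
\end{proof}

\subsection{Spline--based approximation of functional spaces}

It remains to check (\ref{errors}) for the quantizers of \cite{PPD}. Let $Y$ be $X$ or $D$, and divide a compact interval $I$ into $N+1$ cells of equal length $h$. An \emph{$(N,\theta)$--rounding} of $y:I\to Y$ is a continuous function $\hat y$, affine on each cell, whose value at each of the $N+2$ nodes lies in $[Y]_{2\theta}$ and is within $\theta$ of the value of $y$. Since $Y$ is convex and bounded, roundings take values in $Y$ and are finite in number. The error bound used in \cite{PPD} is
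\[
\Lambda(N,\theta,M)=h^2M/8+(N+2)\theta .
\]

\begin{lemma}\label{spline}
If $y$ has an $M$--Lipschitz derivative, then every $(N,\theta)$--rounding of $y$ satisfies $\Vert y-\hat y\Vert\le h^2M/8+\theta\le\Lambda(N,\theta,M)$.
\end{lemma}

\begin{proof}
On a cell $[c,c+h]$, let $e$ be a coordinate of $y-\hat y$ or of $\hat y-y$. Since $\dot e$ is $M$--Lipschitz, the function $e(t)-\frac M2(t-c)(c+h-t)$ has a nondecreasing derivative, so it is convex. It is at most $\theta$ at both endpoints, hence on the whole cell. Finally, $(t-c)(c+h-t)\le h^2/4$.
\end{proof}

To apply this to reachable states, take constants $\kappa$ and $B_J$ such that, on $X\times X\times U$,
\begin{align*}
\Vert f(x,y,a)-f(x',y',a')\Vert&\le\kappa\,(\Vert x-x'\Vert+\Vert y-y'\Vert+\Vert a-a'\Vert),\\
\Vert f(x,y,a)-f(x',y',a)\Vert&\le B_J\max\{\Vert x-x'\Vert,\Vert y-y'\Vert\}.
\end{align*}
They exist by (H.0). In \cite{PPD}, $f$ is $C^1$ and $B_J$ is the supremum of the norm of its differential on $X\times X\times U$. That choice is admissible here by the mean value inequality. As in \cite{PPD}, set
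\[
M_X=(2B_X+B_U)(1+d_{\min})\kappa B_J .
\]

\noindent\textbf{Assumption (H.3).} We have $\tau\ge2\Delta_{\max}$, the function $\xi_0$ has an $M_X$--Lipschitz derivative, and every $b\in\mathcal{D}_\tau$ has an $M_D$--Lipschitz derivative.

\begin{lemma}\label{regular}
Under (H.0), (H.1) and (H.3), every reachable state has an $M_X$--Lipschitz derivative.
\end{lemma}

\begin{proof}
A reachable state other than $\xi_0$ is the last segment $x_\tau$ of a solution $x$ that starts in $R_\tau(\Sigma)$, with some input $a$ and delay $b$. The right--hand side of (\ref{sys}) is continuous in $t$, so the equation holds throughout $[0,\tau]$. By (\ref{bounded}) and $f(0,0,0)=0$, we have $\Vert\dot x\Vert\le L:=\kappa(2B_X+B_U)$ on this interval. For $s,t\in[\tau-\Delta_{\max},\tau]$, the delayed times $s-b(s)$ and $t-b(t)$ lie in $[0,\tau]$ and differ by at most $(1+d_{\min})|t-s|$. Hence (\ref{sys}) gives
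\[
\Vert\dot x(t)-\dot x(s)\Vert\le B_JL(1+d_{\min})|t-s|=M_X|t-s|.\qedhere
\]
\end{proof}

\subsection{Main Result}

The symbolic model of \cite{PPD} is obtained as follows. Let $\hat x$ be an $(N_X,\theta_X)$--rounding of $x\in R_\tau(\Sigma)$, and let $\hat b$ be an $(N_D,\theta_D)$--rounding of $b\in\mathcal{D}_\tau$. The definition of the model presupposes that these roundings exist; any choice is allowed. Let $\hat a$ be a point of $[U]_{2\lambda_U}$ nearest to $a$, so that $\hat A=[U]_{2\lambda_U}$. Put
\[
\lambda_X=\Lambda(N_X,\theta_X,M_X),\qquad\lambda_D=\Lambda(N_D,\theta_D,M_D).
\]
Then $T_{\tau,(N_X,\theta_X),\lambda_U,(N_D,\theta_D)}(\Sigma)$ is the system $\hat T$ of Section \ref{general}, with $\hat Q=\{\hat x:x\in R_\tau(\Sigma)\}$. It is finite.

\medskip
\noindent\textbf{Assumption (H.4).} Every point of $U$ is within $\lambda_U$ of the grid $[U]_{2\lambda_U}$.

\begin{theorem}\label{main}
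Let the digital system $\Sigma$ satisfy (H.0--4), and let $\varepsilon>0$ satisfy
\begin{equation}\label{old}
\max\{\beta(\varepsilon,\tau),\gamma_U(\lambda_U)+\gamma_D(\lambda_D)\}
+\max\{\beta(\lambda_X,\tau),\gamma_D(\lambda_D)\}+\lambda_X\le\varepsilon .
\end{equation}
Then
\[
T_{\tau,(N_X,\theta_X),\lambda_U,(N_D,\theta_D)}(\Sigma)\cong^{\alt}_\varepsilon T_\tau(\Sigma).
\]
The conclusion also holds if (\ref{old}) is weakened to $\varepsilon>\lambda_X$ and (\ref{new}).
\end{theorem}

\begin{proof}
The bounds (\ref{errors}) hold for inputs by (H.4), for delays by (H.3) and Lemma \ref{spline}, and for states by Lemmas \ref{spline} and \ref{regular}. Inequality (\ref{old}) implies $\varepsilon>\lambda_X$, and it implies (\ref{new}) because $\beta(\cdot,\tau)$ is increasing. Apply Theorem \ref{abstractthm}.
\end{proof}

The proof is now complete. The next two remarks compare the statement with the original one.

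\begin{remark}\label{compare}
Theorem \ref{main} contains \cite[Theorem 5.8]{PPD}, whose inequality is (\ref{old}) and whose assumptions are numbered (A.0--7). Indeed, (H.0) follows from (A.0), (H.1) from (A.1) and (A.7.3), and (H.2) from (A.4). Assumption (H.3) follows from (A.2), (A.3) and the rest of (A.7), because a $C^1$ function whose piecewise second derivative is bounded by $M$ has an $M$--Lipschitz derivative. The differentiability assumptions (A.5--6) are not needed.

Two conventions on inputs are made explicit here. Inputs are constant on each period, as the text of \cite[Section 5.1]{PPD} says and as in \cite{PPDT10}, although formula (5.1) of \cite{PPD} omits this. Assumption (H.4) is used without comment in the first step of the proof of \cite[Theorem 5.2]{PPD}; it holds, for instance, when $B_U$ is a multiple of $2\lambda_U$. Section \ref{examples} shows that the original statement is false if either convention is dropped.
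\end{remark}

\begin{remark}\label{every}
Definition \ref{bisim}, like the proof in \cite{PPD}, asks for \emph{some} pair of related successors. This is why $\lambda_D$ is absent from (\ref{new}): a coarse delay grid enlarges the radius in (\ref{rule}) instead. Under (\ref{old}) one may also require \emph{every} symbolic successor to be related, for the relation $\Vert x-q\Vert\le\varepsilon$ on $R_\tau(\Sigma)\times\hat Q$. Successors of $q=\hat w$ exist by (\ref{match}) at the pair $(w,q)$. Each $(\hat a,\hat b)$--successor $p$ satisfies
\[
\Vert F(x,a,b)-p\Vert\le\Vert F(x,a,b)-F(q,\hat a,\hat b)\Vert+\Vert F(q,\hat a,\hat b)-p\Vert\le\varepsilon
\]
by (\ref{idss}), (\ref{rule}) and (\ref{old}). This is the closing estimate in the proof of \cite[Theorem 5.2]{PPD}. We do not claim this stronger property under (\ref{new}) alone.
\end{remark}

\section{Construction of Symbolic Models}

The sets $\hat Q$ and $\hat B$ above are images of infinite families of functions, and may be hard to list. Let $T^*$ be obtained from the model of Theorem \ref{main} by enlarging these two sets and keeping the rule (\ref{rule}). For example, one may take \emph{all} splines with nodal values on the respective grids, which requires no knowledge of $R_\tau(\Sigma)$. The next statement contains \cite[Theorem 6.2]{PPD}, where only $\hat B$ is enlarged.

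\begin{corollary}
Under the hypotheses of Theorem \ref{main}, in either form,
\[
T^*\preceq^{\alt}_\varepsilon T_\tau(\Sigma)\preceq_\varepsilon T^* .
\]
\end{corollary}

\begin{proof}
Claim (\ref{match}) was proved for any enlarged state set, and extra labels do not affect it. It gives the second relation directly. For the first, answer a label in $\hat A$ with a preimage, and answer $b\in\mathcal{D}_\tau$ with $\hat b$.
\end{proof}

\section{Illustrative examples}\label{examples}

We first compare (\ref{new}) with (\ref{old}), taking as given the data reported in \cite[Section 7]{PPD}:
\begin{gather*}
\beta(s,t)=4.358\,e^{-1.087t}s,\qquad\gamma_U(s)=13.5647\,s,\qquad\gamma_D(s)=194.1666\,s,\\
\tau=2,\qquad\lambda_X=0.02,\qquad\lambda_U=5\cdot10^{-4},\qquad\lambda_D=1.4\cdot10^{-4}.
\end{gather*}
Here $\beta(s,2)=cs$ with $0.495<c<0.496$, while $\gamma_U(\lambda_U)<0.007$ and $\gamma_D(\lambda_D)>0.027$. Thus (\ref{old}) forces $\varepsilon>0.093$, whereas (\ref{new}) holds with $\varepsilon=0.027$.

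The second example shows that both conventions in Remark \ref{compare} are necessary. Take the scalar system $\dot x=-x+u$ with $r=0$, $\xi_0=0$, $B_U=1$, $B_X^0=2$ and $\Delta_{\min}=\Delta_{\max}=1$. Two solutions satisfy
\[
\Vert x_t-x'_t\Vert\le e^{1-t}\Vert\xi-\xi'\Vert+\Vert u-u'\Vert
\le\max\{6e^{1-t}\Vert\xi-\xi'\Vert,\tfrac65\Vert u-u'\Vert\}.
\]
So we may take $\beta(s,t)=\beta_{ISS}(s,t)=6e^{1-t}s$ and all three gains equal to $6s/5$. The assumptions (A.0--7) of \cite{PPD} then hold for large $\tau$. Choose $\tau$ large, and then $\lambda_X$ and $\lambda_D$ small.
\begin{itemize}
\item For $\lambda_U=0.6$ the input grid is $\{0\}$, so (H.4) fails, while (\ref{old}) holds with $\varepsilon=0.8$. The input $1$ leads from $\xi_0$ to a state near $1$, but every successor of $q^0$ is near $0$. The systems are not A$\varepsilon$A bisimilar.
\item For small $\lambda_U$, (\ref{old}) holds with $\varepsilon=1/2$. Suppose the input were allowed to switch from $-1$ to $1$ at time $\tau-1$. The resulting state would have oscillation near $2-2/e>2\varepsilon$, while every successor of $q^0$ is nearly constant. Bisimilarity would fail again.
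\end{itemize}

\section{Conclusion}

The main theorem of \cite{PPD} follows from one auxiliary trajectory, one convexity argument and one Lipschitz estimate. For digital systems satisfying (H.0--4), this proof gives the original conclusion without differentiability of the vector field and under the weaker inequality (\ref{new}). The same matching of transitions covers the enlarged models of Section 6.

\section{Appendix: Notation}

We write $\Vert\cdot\Vert$ for the maximum norm of a vector, the induced norm of a linear map, and the supremum norm of a function. The closed ball of radius $s$ about the origin is $\mathcal{B}_s$. For $Y\subseteq\mathbb{R}^k$, put $[Y]_\theta=Y\cap\theta\mathbb{Z}^k$. The history $x_t$ is given by $x_t(s)=x(t+s)$ for $s\in[-\Delta_{\max},0]$. The class $\mathcal{K}$ consists of the continuous, strictly increasing functions on $[0,\infty[$ that vanish at $0$. A continuous function $\beta$ is in $\mathcal{KL}$ if each $\beta(\cdot,t)$ is in $\mathcal{K}$ and each $\beta(s,\cdot)$ decreases to $0$. For a relation $S$, put $S^{-1}=\{(q,x):(x,q)\in S\}$.

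\end{document}
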